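# Mixture decompositions by *S*-sets are nearly optimal for every exponential family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m$ be the least number such that every distribution on $n$ points is a mixture of $m$ elements from the closure of a given $d$-dimensional exponential family. Montúfar placed $m$ between a packing number $\kappa^f$ and a covering number $\kappa^s$ of the face lattice of the convex support. We ask how much these bounds can lose. We show that, whenever $m$ is finite,
$$\kappa^s\le m\,(\log n)^{o(1)}\log (d+1)\qquad\text{and}\qquad \kappa^s\le \kappa^f(\log n)^{1+o(1)}\log (d+1).$$
The exponent $1$ is optimal, and both $m/\kappa^f$ and $\kappa^s/m$ are unbounded. The face lattice determines $m$ up to a factor $1+\ln(d+1)$, but not exactly. The main tool is that every $d$-polytope with $K(d+1)$ vertices has a simplex face with at least $(d+1)/K^{o(1)}$ vertices.

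## 1. Introduction

For a set $\mathcal M$ of probability distributions, let $\operatorname{Mixt}^m(\mathcal M)$ consist of the convex combinations of $m$ members of $\mathcal M$. A matrix $A$ with columns $A_x$, indexed by a set $\mathcal X$ of cardinality $n$, defines the exponential family $\mathcal E$ of distributions
$$p_\theta(x)\propto\exp(\theta^\top A_x),\qquad x\in\mathcal X .$$
We study the *Carathéodory number* $m$ of its closure $\overline{\mathcal E}$: the least $m$ for which $\operatorname{Mixt}^m(\overline{\mathcal E})$ is the whole probability simplex. It is finite exactly when $\overline{\mathcal E}$ contains all point measures, which we assume throughout.

Montúfar [10] proposed to estimate $m$ from the supports of the distributions in $\overline{\mathcal E}$, called *facial sets*. He calls $S\subseteq\mathcal X$ an *$S$-set* if $\overline{\mathcal E}$ contains every distribution supported in $S$. Let $\kappa^s$ be the least number of $S$-sets that cover $\mathcal X$. Let $\kappa^f$ be the least $k$ such that every subset of $\mathcal X$ is a union of at most $k$ facial sets. By [10, Lemma 4],
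$$\kappa^f\le m\le\kappa^s .\tag{1}$$
The outer terms depend only on the face lattice of the polytope $\operatorname{conv}\{A_x\}$. This suggests the following question.

**Problem 1.** How far apart can the three numbers in (1) be, and how accurately does the face lattice determine $m$?

It is shown in [10] that the three numbers agree for many independence models, and that they are $2,2,3$ for a pentagon. We know of no earlier general converse to either inequality, beyond what parameter counting gives. Most related work treats the dimension of mixture models, for example by Draisma [3], Montúfar and Morton [11], and Alexandr, Coons and Sturma [1]. A mixture model can have full dimension long before it fills the simplex.

Write $d=\dim\mathcal E$ and $\lambda=1+\ln(d+1)$. Our main result (Theorem 10) says that both bounds in (1) are always nearly correct:

> *There is an absolute constant $C$ such that every exponential family on $n\ge3$ points satisfies*
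> $$\kappa^s\le \lambda\, e^{C\sqrt{\ln\ln n}}\;m\qquad\text{and}\qquad \kappa^s\le \lambda\, e^{C\sqrt{\ln\ln n}}\,(\ln n)\,\kappa^f .$$

In particular, $S$-set coverings are optimal up to a factor $N^{o(1)}$ for every hierarchical model of bounded order on $N$ variables with bounded state spaces, whatever its interaction structure (Corollary 12). In the other direction, $m/\kappa^f$ can have order $\log n$, and $\kappa^s/m$ can have order $\log\log n$ (Proposition 13). For the second half of Problem 1 we obtain (Theorem 8 and Proposition 14):

> *Families with combinatorially equivalent convex supports have Carathéodory numbers within a factor $\lambda$ of each other. These numbers can differ, already for $d=4$.*

A converse to (1) has to produce large simplex faces in a polytope about which little is known. Blind and Blind [2] proved that a $d$-polytope without triangular faces has at least $2^d$ vertices. Kalai [6] conjectured that polytopes of high dimension have large faces that are simplices or cubes. We need simplex faces of almost full dimension in polytopes with moderately many vertices, and Theorem 4 supplies them. Its proof rests on the following notion.

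**Definition 2.** A *frame* of a facial set $F$ is a basis, consisting of non-negative functions, of the row space of $(A_x)_{x\in F}$. The *load* of a point $x\in F$ is the number of frame members that are positive at $x$. The load of the frame is the largest load of a point.

Section 2 fixes notation. Section 3 finds large $S$-sets by lowering the load of a frame. Section 4 applies this to Problem 1 and gives the separating examples. The longer proofs are in the Appendix.

## 2. Facial Sets and Their Ranks

We assume that $\mathbb 1=(1,\dots,1)$ is a row of $A$. A positive reference measure would change none of the numbers in (1), so we omit it. The *convex support* $Q=\operatorname{conv}\{A_x\}$ has dimension $d$. Our standing assumption says that the $A_x$ are distinct vertices of $Q$. Consequently,
$$\text{no column of $A$ is a non-negative combination of the other columns.}\tag{2}$$
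Conversely, every polytope defines such a family on its vertex set.

The facial sets are the vertex sets of the faces of $Q$, and we count $\emptyset$ among them. For a facial set $F$, let $V_F\subseteq\mathbb R^F$ be the row space of $(A_x)_{x\in F}$. The *rank* $\operatorname{rk}F=\dim V_F$ is one more than the dimension of the face, so it can be read from the face lattice.

A *component* is a non-negative multiple of an element of $\overline{\mathcal E}$. Thus $m$ is the least number such that every non-negative function on $\mathcal X$ is a sum of $m$ components. We use three known facts.

- **(F1)** The non-zero components are the functions equal to $e^g$ on $F$ and to $0$ elsewhere, where $F\ne\emptyset$ is facial and $g\in V_F$ [5, 12].
- **(F2)** A set $S$ is an $S$-set if and only if it is facial and $\operatorname{rk}S=|S|$, that is, it spans a simplex face [10, Lemma 7].
- **(F3)** The facial subsets of a facial set $F$ are the zero sets of the non-negative members of $V_F$. Every such member is a sum of *facet functions*, meaning non-negative members whose zero set has rank $\operatorname{rk}F-1$ [13, Chapter 2].

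We write $C(v,2b)$ for the cyclic polytope of dimension $2b$ with $v$ vertices. It is simplicial, and any $b$ of its vertices span a face [13].

**Example 3.** For two independent $q$-ary variables, $\mathcal X$ has rank $2q-1$. The indicators of $x_1=i$ for $i\le q$ and of $x_2=j$ for $j<q$ form a frame of load two. The largest $S$-sets have $q$ elements, about half the rank. For $N$ independent binary variables, the rank is $N+1$ but $S$-sets have at most two elements. So large rank alone does not force large $S$-sets.

## 3. *S*-sets in Faces with Few Vertices

For $K\ge1$ put
$$\psi(K)=3\cdot4^{\sqrt{\log_2(2K)}} .$$
This function is increasing and grows more slowly than every positive power of $K$.

**Theorem 4.** *A facial set of rank $r\ge1$ with at most $Kr$ elements contains an $S$-set with at least $r/\psi(K)$ elements.*

The proof combines two ways of giving up rank to lower the load. The first is efficient while the load is large.

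**Lemma 5.** *Let $F$ be facial of rank $r\geq1$ with $|F|\le Kr$, and let $a\ge1$ be an integer. Then some facial subset of $F$ of rank at least $\frac r3(2K)^{-1/a}$ has a frame of load at most $a$.*

*Proof.* See Appendix. ∎

The second does not depend on the number of points.

**Lemma 6.** *Suppose that a facial set $F$ of rank $r\ge1$ has a frame of load at most $a$, where $a\ge2$. Then some facial subset of $F$ of rank at least $r/2$ has a frame of load at most $a-1$.*

*Proof.* See Appendix. ∎

*Proof of Theorem 4.* Let $y=\sqrt{\log_2(2K)}$ and $a=\lceil y\rceil$. Apply Lemma 5 once, and then Lemma 6 a total of $a-1$ times. This gives a facial set $S$ with a frame $(g_i)$ of load one, and
$$\operatorname{rk}S\ \ge\ \frac r3\,2^{-y^2/a}\,2^{-(a-1)}\ \ge\ \frac r3\,4^{-y}.$$
For $x\in S$, the vector $(g_i(x))_i$ lies on a positive coordinate axis. These vectors are the images of the columns $A_x$ under a linear isomorphism, so by (2) they lie on different axes. Hence $|S|=\operatorname{rk}S$, and $S$ is an $S$-set by (F2). ∎

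Solving for $K$ shows that excluding simplex faces of any fixed dimension forces superpolynomially many vertices.

**Corollary 7.** *Suppose that every simplex face of a $d$-polytope has at most $s$ vertices, where $3s\le d+1$. Then the number of vertices of the polytope is at least*
$$\frac{d+1}{2}\,\Big(\frac{d+1}{3s}\Big)^{\frac14\log_2\frac{d+1}{3s}} .$$

## 4. Carathéodory Numbers

### 4.1. General Exponential Families

For $\emptyset\ne U\subseteq\mathcal X$, let $\rho(U)$ be the largest rank of a facial subset of $U$. Let $\sigma(U)$ be the largest cardinality of an $S$-set contained in $U$. Define
$$h=\max_U\frac{|U|}{\rho(U)},\qquad h^s=\max_U\frac{|U|}{\sigma(U)} .$$
Both are invariants of the face lattice, and $n/(d+1)\le h\le h^s\le n$. The upper bounds in the next theorem follow the usual analysis of greedy coverings [7].

**Theorem 8.** *Every exponential family satisfies*
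$$h\le m\le h\Big(1+\ln\frac nh\Big)\le\lambda h,\qquad h^s\le\kappa^s\le h^s\Big(1+\ln\frac n{h^s}\Big)\le\lambda h^s .$$

*Proof.* If a function with support $U$ is a sum of $m$ components, their supports are facial subsets of $U$. By (F1), the orthant $\mathbb R_{>0}^U$ is therefore covered by finitely many smooth images of spaces of dimension at most $m\rho(U)$. Hence $|U|\le m\rho(U)$, and so $h\le m$.

For the upper bound, let $p\ge0$ have support $U$, and let $F\subseteq U$ be facial of rank $r\ge1$. Consider the polyhedron
$$\{g\in V_F:\ g(x)\le\ln p(x)\text{ for all }x\in F\}.\tag{3}$$
It contains all sufficiently negative constants and contains no line. So it has a vertex $g$, at which at least $r$ of the inequalities are tight. Subtracting the component given by $F$ and $g$ leaves a non-negative function whose support has lost at least $r$ points.

Repeat this step until nothing is left, always choosing $F$ of the largest possible rank. A step that starts with support size $u$ removes at least $\max\{1,u/h\}$ points. Over the interval of sizes that this step passes through, the integral of $\min\{1,h/t\}$ is therefore at least one. So the number of steps is at most
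$$\int_0^n\min\{1,h/t\}\,dt=h\Big(1+\ln\frac nh\Big).$$

The same count, with a largest $S$-set removed in each step, bounds $\kappa^s$. Finally, $h^s\le\kappa^s$ because subsets of $S$-sets are $S$-sets. ∎

**Remark 9.** Let $Q$ be an $n$-gon with $n$ odd. For generic $p>0$ and $F=\mathcal X$, the vertices of (3) correspond to the triangles of a triangulation of $Q$. One of these triangles consists of three consecutive vertices, and $(n-3)/2$ edges cover the rest. By compactness, $m\le(n-1)/2=\kappa^f$. For closures, this confirms the value expected in [10, Remark 12].

Put $L(t)=\log_2(24t)$. Note that $\psi(L(n))=e^{O(\sqrt{\ln\ln n})}$.

**Theorem 10.** *Every exponential family satisfies*
$$h\le4\kappa^fL(\kappa^f),\qquad h^s\le2h\,\psi(L(h)).\tag{4}$$
*Consequently,*
$$m\le4\lambda\,L(\kappa^f)\,\kappa^f,\qquad \kappa^s\le2\lambda\,\psi(L(m))\,m,\qquad \kappa^s\le8\lambda\,L(n)\,\psi(L(n))\,\kappa^f .$$

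To use Theorem 4, we need faces that have few vertices for their rank. In a random subset, all faces have this property.

**Lemma 11.** *Every set $U\subseteq\mathcal X$ of cardinality $u\ge1$ has a subset $Z$ with $|Z|\ge u/2$ such that every facial $F\subseteq Z$ of rank $r\ge1$ satisfies $|F|\le r\log_2(12u/r)$.*

*Proof.* Choose $Z\subseteq U$ uniformly at random. A facial set consists of all the points whose columns lie in its span, so it is determined by a basis chosen among its columns. Hence $U$ has at most $\binom ur\le(eu/r)^r$ facial subsets of rank $r$.

A facial set that violates the inequality lies in $Z$ with probability less than $(12u/r)^{-r}$. The probability that any of them does is less than $\sum_{r\ge1}(e/12)^r<1/3$. On the other hand, $|Z|\ge u/2$ with probability at least $1/2$. ∎

*Proof of Theorem 10.* Fix $U$ of cardinality $u\geq 1$ and take $Z$ from Lemma 11.

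The set $Z$ is a union of at most $k=\kappa^f$ facial sets, so one of them has at least $u/(2k)$ elements. Let $r$ be its rank and put $y=\log_2(12u/r)$. Then $u/r\le2ky$, or equivalently $2^y\le24ky$. If $y\ge4$, then $y\le2^{y/2}$, and it follows that $y\le2L(k)$. This bound also holds if $y<4$. Thus $u/\rho(U)\le4kL(k)$, which is the first part of (4).

By the definition of $h$, the set $Z$ also contains a facial set $F$ of rank $r\ge u/(2h)$. Lemma 11 gives $|F|\le rL(h)$. By Theorem 4,
$$\sigma(U)\ge\frac{r}{\psi(L(h))}\ge\frac{u}{2h\,\psi(L(h))},$$
which is the second part of (4). The remaining claims follow from Theorem 8 and $h\le m\le n$. ∎

One may instead ask for the least $m^\circ$ such that $\operatorname{Mixt}^{m^\circ}(\mathcal E)$ contains all strictly positive distributions. Compactness and [10, Lemma 4] give $m\le m^\circ\le\kappa^s$, so Theorem 10 locates this number too.

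### 4.2. Hierarchical Models

For hierarchical models, a single $S$-set nearly determines the Carathéodory number.

**Corollary 12.** *Consider a hierarchical model on $\{1,\dots,q\}^N$ that contains the independence model, and let $s$ be the largest cardinality of an $S$-set. Then*
$$\frac{1}{2\psi(L(q^N))}\cdot\frac{q^N}{s}\ \le\ m\ \le\ \kappa^s\ \le\ (1+\ln s)\,\frac{q^N}{s}.$$
*If $q$ and the order of the interactions are bounded, then $\kappa^s/m\le e^{O(\sqrt{\ln N})}$, uniformly over all such models.*

*Proof.* Permuting the values of each variable preserves the model, and these permutations act transitively on $\mathcal X$. A random image of a largest $S$-set meets a given set $U$ in $s|U|/q^N$ points on average. Hence $h^s=q^N/s$, and Theorem 8 and (4) give the displayed bounds. For the last claim, use $s\le d+1\le N^{O(1)}$. ∎

Parameter counting is not this accurate. For the binary independence model it is off by a factor of order $N$ [10].

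### 4.3. Separating Examples

**Proposition 13.** *For each of the following properties there is a sequence of exponential families, with $n$ and $d$ tending to infinity, that has it.*

1. *$m/\kappa^f\ge(\frac16-o(1))\log_2n$, with $d\le3\log_2n$.*
2. *$\kappa^s/m\ge(\frac18-o(1))\log_2\log_2n$.*
3. *$m/h\ge(\frac15-o(1))\log_2d$.*

*Proof.* See Appendix. ∎

For the families in the first item, Theorem 10 gives $\kappa^s/\kappa^f\le(\log n)^{1+o(1)}$, so its exponent is attained. The third item shows that the factor $\lambda$ in Theorem 8 has the right order. Nor is there an exact formula for $m$ in terms of any other invariant of the face lattice:

**Proposition 14.** *There are two combinatorially equivalent $4$-polytopes with $14$ vertices whose exponential families have Carathéodory numbers $4$ and $5$.*

*Proof.* See Appendix. ∎

**Remark 15.** Two questions remain open. We do not know whether the factor $\lambda$ is needed in Theorem 10. We also do not know whether Theorem 4 holds with $O(\log 2K)$ in place of $\psi(K)$, which cubes show would be best possible. That improvement would make $\log\log n$ the exact worst-case order of $h^s/h$.

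## Appendix

**Proof of Lemma 5.** A frame of $F$ exists, because $\mathbb 1$ is an interior point of the cone of non-negative functions in $V_F$.

Any frame can be turned into a frame of facet functions without raising the load of any point. Indeed, write one member as a sum of facet functions, using (F3). Some summand lies outside the span of the other members, and its support is contained in that of the original member. Substitute this summand, and treat each member in turn.

Call a point *heavy* if its load is at least $a+1$. Starting from $F$, we descend through facial sets, each equipped with a frame of facet functions. Suppose that the current set has rank $t$ and has $H_t$ heavy points. If $H_t=0$, we stop.

Otherwise $t\ge a+1$, and some frame member $g$ is positive at no fewer than $(a+1)H_t/t$ heavy points. Pass to the zero set of $g$, which has rank $t-1$. The kernel of the restriction map is spanned by $g$, so the other members restrict to a frame. Turn it into a frame of facet functions as above. No load has increased, and therefore
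$$H_{t-1}\le H_t\Big(1-\frac{a+1}t\Big)\le H_t\Big(\frac{t-1}t\Big)^{a+1}.$$

The descent stops at some rank $t^*\ge1$, with a frame of load at most $a$. For $t^*\le t\le r$, the last inequality gives
$$H_t\le Kr\,(t/r)^{a+1}=tK(t/r)^a.$$
Each step removes at least one heavy point, so $t-t^*\le H_t$. Thus
$$t^*\ge t\big(1-K(t/r)^a\big),$$
and this holds trivially for $0\le t<t^*$ as well.

Put $\tau=r(2K)^{-1/a}$. If $\tau\le3$, then $t^*\ge1\ge\tau/3$. Otherwise take $t=\lfloor\tau\rfloor$, which gives $t^*\ge(\tau-1)/2\ge\tau/3$. ∎

**Proof of Lemma 6.** Let $g_1,\dots,g_r$ be the frame. For $w\in\mathbb R^r$ write $g_w=\sum_iw_ig_i$.

*Claim.* Let $\{1,\dots,r\}=B\sqcup B'$ with $B\neq\emptyset$, and let $\Omega\subseteq\mathbb R^{B'}$ be open and non-empty. Suppose that each $w_{B'}\in\Omega$ extends to a vector $w$ with $g_w\ge0$. Then some such $w$ has the property that the $g_i$, $i\in B$, restrict to a frame of the zero set $F'$ of $g_w$.

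To prove the claim, consider for each $Y\subseteq F$ the linear space
$$W_Y=\Big\{w_{B'}:\ \sum_{i\in B'}w_ig_i|_Y\in\operatorname{span}\{g_i|_Y:i\in B\}\Big\}.$$
Choose $w_{B'}\in\Omega$ outside all those $W_Y$ that are proper subspaces. The polyhedron $\{w_B:g_w\ge0\}$ is non-empty. It contains no line, because the $g_i$ are linearly independent.

Let $w_B$ be a vertex of this polyhedron. The constraints that are tight there have rank $|B|$, so the functions $g_i|_{F'}$, $i\in B$, are linearly independent. Moreover $w_{B'}\in W_{F'}$, which forces $W_{F'}=\mathbb R^{B'}$. Hence these functions also span $V_{F'}$. This proves the claim.

For $x\in F$ let $e(x)=\{i:g_i(x)>0\}$. This set is non-empty because $\mathbb 1\in V_F$. Choose an inclusion-maximal set $J\subseteq\{1,\dots,r\}$ that contains none of the sets $e(x)$, and let $I$ be its complement. Then every $e(x)$ meets $I$. By maximality, for each $i\in I$ there is a point $y_i\in F$ with $e(y_i)\cap I=\{i\}$.

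*Case 1: $|J|\ge r/2$.* Apply the claim with $B=J$ and with $\Omega$ the positive orthant. Its hypothesis holds with $w_J=0$. The new load of a point $x\in F'$ is $|e(x)\cap J|\le a-1$.

*Case 2: $|I|>r/2$.* Apply the claim with $B=I$ and with $\Omega$ the negative orthant. Its hypothesis holds with large $w_I$, since every $e(x)$ meets $I$. For the resulting $w$ and each $i\in I$, the inequality at $y_i$ reads
$$w_ig_i(y_i)\ge\sum_{j\in J}|w_j|\,g_j(y_i).$$
So $w_i\ge0$, and $w_i=0$ is possible only if $e(y_i)=\{i\}$.

Let $x\in F'$. If $e(x)$ meets $J$, the new load of $x$ is at most $a-1$. If $e(x)\subseteq I$, then $g_w(x)=0$ forces $w_i=0$, and hence $e(y_i)=\{i\}$, for all $i\in e(x)$. It follows that $A_x$ is a positive combination of the columns $A_{y_i}$, $i\in e(x)$. By (2), $x$ is one of these $y_i$, so its load is $1\le a-1$. ∎

**Proof of Proposition 13.**

*1.* We use Lupanov's method of covering a Boolean matrix by rectangles [8]. Let $b\ge2$ and $v=b2^b$, and let $Q$ be the product of a simplex with $b$ vertices and $C(v,2b)$. Then $n=b^22^b$ and $d=3b-1$, so
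$$m\ge \frac n{d+1}=\frac{b2^b}{3}.$$

View a set $Z\subseteq\mathcal X$ as a Boolean $b\times v$ matrix. Sort its columns into at most $2^b$ classes of equal columns. Split each class into groups of at most $b$ columns, using at most $v/b+2^b=2^{b+1}$ groups in all. The part of $Z$ in one group is a product of two facial sets, and so is facial. Hence $\kappa^f\le2^{b+1}$ and $m/\kappa^f\ge b/6$.

*2.* Let $k\ge2$ and $v=k^{2^k+2}$, and let $Q=C(v,4)^k$. Then $n=v^k$ and $\log_2\log_2n=(1+o(1))k$. A product of faces is a simplex only if at most one factor has positive dimension. So $S$-sets have at most four elements, and $\kappa^s\ge n/4$.

Every box $\prod_i\{a_i,b_i\}$ with all $a_i\ne b_i$ is facial of rank $k+1$. As in Erdős's box theorem [4], every $U$ with $|U|\ge n/k$ contains such a box. Indeed, $k$ applications of the Cauchy–Schwarz inequality give at least
$$k^{-2^k}v^{2k}=k^2v^{2k-1}$$
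pairs $(a,b)$ with $\prod_i\{a_i,b_i\}\subseteq U$. At most $kv^{2k-1}$ pairs have $a_i=b_i$ for some $i$.

The subtraction step in the proof of Theorem 8 therefore removes at least $k+1$ points, as long as at least $n/k$ points remain. Point measures account for the rest. Thus $m\le2n/k$ and $\kappa^s/m\ge k/8$.

*3.* Let $k\ge2$ and $d=2^{k+1}$. For $1\le j\le k$, let $Q_j$ be the $d$-dimensional iterated pyramid over $C(k2^{j+1},2^{j+1})$. It has a simplex facet containing all the apices. Glue projective copies of the $Q_j$ along these facets to $k$ different facets of a $d$-simplex, by connected sums [13, Chapter 8]. The proper faces of the result are those of the summands, except for the glued facets.

Let $X_j$ consist of the $(k-1)2^{j+1}$ vertices of $Q_j$ outside the central simplex. A facial subset of $\bigcup_jX_j$ lies in a single $X_j$ and has at most $2^{j+1}$ elements. Hence $m\ge\kappa^f\ge k(k-1)$.

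Now let $\rho(U)=r$. Any $2^j$ points of $X_j$ form an $S$-set, so $|U\cap X_j|\le r$ whenever $2^j>r$. The other sets $X_j$ have at most $4kr$ points in total. Any $d-1$ of the $d+1$ central vertices form an $S$-set, so $U$ contains at most $r+2$ central vertices. Therefore $h\le5k+3$. ∎

**Proof of Proposition 14.**

*The polytopes.* Let $O\subset\mathbb R^3$ be the octahedron with vertices $\pm e_1,\pm e_2,\pm e_3$. We also write $O$ for its vertex set. Consider the path with edges
$$E_1=\{-e_1,e_2\},\qquad E_2=\{e_2,e_3\},\qquad E_3=\{e_3,e_1\}.$$
The functional $(2t-1,\,1-t,\,t)$ is maximized over $O$ on $E_1$, $E_2$, $E_3$ for $t=0,\frac12,1$, respectively. For every other $t\in[0,1]$, it is maximized at $e_2$ alone or at $e_3$ alone. So this segment of functionals lies in a thin open simplicial cone, all of whose members are maximized within some $E_i$.

Choose a tetrahedron $D$ with vertices $z,z_1,z_2,z_3$ whose open normal cone at $z$ is such a cone. By a small perturbation, we may assume that no edge of either polytope is parallel to a triangle of the other. Form
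$$\operatorname{conv}\big(O\times\{0\}\cup D\times\{1\}\big)\subset\mathbb R^4.$$
A face that meets both levels joins the faces of $O$ and $D$ on which a common functional is maximized. Hence all facets other than $O$ are tetrahedra. The facial subsets of $O\cup\{z\}$ that contain $z$ are exactly the subsets containing $z$ of the three $S$-sets $E_i\cup\{z\}$.

Now stack four new vertices on facets, in this order:

- $z_4$ on $\{z,z_1,z_2,z_3\}$,
- $z_5$ on $\{z_1,z_2,z_3,z_4\}$,
- $y_1$ on $\{z_1,z_2,z_4,z_5\}$,
- $y_2$ on $\{z_1,z_3,z_4,z_5\}$.

The resulting polytope $Q_0$ has $14$ vertices and the same facial subsets of $O\cup\{z\}$ as before. The vertices $y_1$ and $y_2$ have neighbors only among $z_1,\dots,z_5$. The $S$-sets
$$S_1=\{y_1,z_2,z_4,z_5\},\qquad S_2=\{y_2,z_1,z_3\}$$
cover the complement of $O\cup\{z\}$.

Obtain $Q_\varepsilon$ by moving the vertex $-e_3$ to $-e_3-\varepsilon e_1$ within level zero, keeping its name. For small $\varepsilon>0$, all tetrahedral facets persist, and the facet at level zero is still a combinatorial octahedron. So $Q_\varepsilon$ has the same face lattice as $Q_0$.

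*The Gale diagram of the octahedron.* For $\varepsilon\ge0$, let $\beta_x$ be the class of the indicator of $x\in O$ in the plane $\mathbb R^O/V_O$. Since $V_O$ is spanned by the three coordinates and $\mathbb 1$,
$$\beta_{e_1}=\beta_{-e_1}+\varepsilon\beta_{e_3},\qquad \beta_{-e_2}=\beta_{e_2},\qquad \beta_{-e_3}=\beta_{e_3},\qquad 2\beta_{-e_1}+2\beta_{e_2}+(2+\varepsilon)\beta_{e_3}=0 .$$
Let $\Gamma_i$ be the cone generated by the $\beta_x$ with $x\in E_i$. For $\varepsilon=0$, the three cones cover the plane. For $\varepsilon>0$, they miss $\beta=\beta_{-e_1}+\frac\varepsilon2\beta_{e_3}$.

Let $p$ be positive on $O$. By (F1), the class of $\ln p|_O$ lies in $\Gamma_i$ if and only if
$$\text{some component with support $O$ is at most $p$ and equals $p$ on $O\setminus E_i$.}\tag{5}$$

*Upper bounds.* For $Q_0$, every strictly positive $p$ satisfies (5) for some $i$. After subtracting that component, the remainder is supported on the three $S$-sets $E_i\cup\{z\}$, $S_1$ and $S_2$. By compactness, $m\le4$. For $Q_\varepsilon$, two opposite triangles of $O$ together with $\{z\}$, $S_1$ and $S_2$ give $m\le5$.

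*Lower bounds.* Let $p$ have support $Z=O\cup\{z,y_1,y_2\}$. The graph of a face is connected, so the only facial subset of $Z$ containing $y_j$ is $\{y_j\}$. Any decomposition of $p$ thus spends two components on $y_1$ and $y_2$. A third component covers $z$ and is supported in some $E_i\cup\{z\}$. A fourth is still needed, so $m=4$ for $Q_0$.

Suppose that there are only four components. The support of the fourth contains $O\setminus E_i$, so it contains $-e_2$ and cannot contain $z$. It is therefore a facial subset of $O$ with at least four points, and so equals $O$. This component satisfies (5). For $Q_\varepsilon$, that is impossible when $\ln p|_O$ has class $\beta$. Hence $m=5$ for $Q_\varepsilon$. ∎
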